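# The Data Complexity of Every Property of a Simulation-Based Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical analysis of a simulation-based game usually begins by estimating all $N$ of its utilities uniformly. This suffices for every Lipschitz property, at a data cost proportional to $\log N$, and hence to the number of players. We determine how much data each property actually needs.

Call $K$ perturbations of a game a *fan* if they act on essentially disjoint sets of utilities and each moves the property by more than $\varepsilon$. Let $a$ be the largest change they make to a utility, in standard deviations. For every property with values in a metric space, Lipschitz or not, and every vector of variance bounds, the data complexity at failure probability $\delta$ is
$$\sup_{\text{fans}}\ \frac{\ln(K/\delta)}{\ln(1+a^2)},$$
up to absolute constants and a factor $O(\log\log N)$ in accuracy. We show that this factor cannot be removed from the formula.

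We then give one progressive sampling algorithm for all properties. It attains this data complexity, and its query complexity is competitive with that of every pruning rule justified by confidence intervals.

## 1 Introduction

Empirical game-theoretic analysis (EGTA) studies games whose utilities are available only through a noisy simulator (Wellman, 2006). The simulator takes a strategy profile and a random *condition*, such as a draw of bidders' values, and reports the players' utilities. Cousins, Mishra, Areyan Viqueira, and Greenwald (2022) distinguish two costs of learning from it. *Data complexity* counts the conditions drawn, each of which can be reused at every profile. *Query complexity* counts the calls to the simulator.

Cousins et al. treat all Lipschitz properties at once, by learning a uniform approximation of the game. With $N$ utilities of variance at most $v$, the leading term of their data complexity for a $\lambda$-Lipschitz property is $\lambda^2v\ln(N/\delta)/\varepsilon^2$. For $n$ players with $k$ strategies each, $\ln N$ is about $n\ln k$.

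They note that uniform approximation is not always necessary, and that some non-Lipschitz properties remain learnable at slower rates. They also ask for a generic algorithm that prunes whatever is irrelevant to the property at hand.

In this paper, we give a formula for the data complexity of an arbitrary property. Two obstacles to learning are familiar. A property may be steep, so that a small change in utilities moves it a lot. It may also behave like a maximum, so that any one of many disjoint changes moves it. Fans combine these obstacles, and we prove that there are no others. Our results are as follows.

- In any tail bound for individual utilities, the union bound over the game can be replaced by one over the members of a fan, at a small loss in accuracy. The errors may be arbitrarily dependent (Theorem 2.1).
- The resulting data complexity is optimal for every property and every vector of variance bounds (Theorem 3.1). The loss in accuracy, of order $\log\log N$, is necessary (Proposition 3.1).
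- One generic algorithm attains this data complexity while competing with all sound pruning rules (Theorems 4.1 and 4.2).

We conclude by evaluating the formula for several properties, including the non-Lipschitz power means.

**Related Work.** Uniform approximation in EGTA was developed by Tuyls et al. (2020) and Areyan Viqueira et al. (2019, 2020). Mishra et al. (2022) give pruning rules specific to equilibria.

In statistics, Donoho and Liu (1991) and Polyanskiy and Wu (2019) show that two-point lower bounds are tight for *linear* functionals. Two-point bounds correspond to fans of size one, and they already fail to be tight for the maximum. For nonlinear problems, sharp results are available for particular classes, such as smooth functionals (Koltchinskii and Li, 2023) and estimation of the whole mean in a norm (Lugosi and Mendelson, 2018; Cohen and Kontorovich, 2022). Our formula assumes no smoothness, convexity, or symmetry. It does rely on the dependence between utilities being unrestricted, as it is when profiles share a condition.

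Fans are a real-valued version of block sensitivity (Nisan, 1991), and sensitivity has long been used to prove lower bounds for noisy computation (Reischuk and Schmeltz, 1991). The technique closest to ours is due to Knop et al. (2021), who make random blocks disjoint by absorbing their overlaps into the base point. Lovett and Zhang (2023) extend it to bounded functions on the Boolean cube. We use this idea at each node of a random tree. The tree lets us handle dependent errors of all magnitudes together, with a loss that is only additive across scales.

For independent arms, generic identification algorithms are known that are instance optimal as $\delta\to0$ (Chen et al., 2017; Degenne and Koolen, 2019). They draw fresh randomness for each query, and so do not address data complexity.

## 2 Approximation Framework

We first define properties and fans, and then state our main technical result. All proofs are in the appendix.

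**Definition 2.1 (Game).** Fix players $P$, pure strategy profiles $S$, and a finite set $\mathcal I\subseteq P\times S$ of $N$ utility indices. A *game* is a vector $u$ in $\mathcal U=\prod_{j\in\mathcal I}U_j$, where each $U_j$ is a closed interval, possibly unbounded.

Zero-sum and symmetric games fit this definition if we index only their free utilities.

**Definition 2.2 (Property).** A *property* is a map $f$ from $\mathcal U$ to a metric space with distance $d$, such that $d(f(\cdot),f(\cdot))$ is Borel measurable.

Examples include optimal welfare, the whole regret function under the supremum norm, and the game itself.

**Definition 2.3 (Fan).** An *$\varepsilon$-fan of size $K\ge1$* consists of a base $u\in\mathcal U$ and members $u^1,\dots,u^K\in\mathcal U$ such that:

1. for each index $j$, at most one member has $u^k_j>u_j$, and at most one has $u^k_j<u_j$;
2. $d(f(u^k),f(u))>\varepsilon$ for every $k$.

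The fan has *width at most* $w\in\mathbb R_+^{\mathcal I}$ if $|u^k_j-u_j|\le w_j$ for all $j$ and $k$.

Every fan has size at most $2N$, but many properties have only small fans. For the average of all utilities, an $\varepsilon$-fan of width at most $w$ in every index has size at most $2w/\varepsilon$.

**Approximating Properties without a Union Bound.** Throughout, we take $0<\delta\le1/8$ and set
$$J=\big\lceil\log_{3/2}\ln(3N)\big\rceil,\qquad L=2J+1 .$$

**Theorem 2.1 (Approximating Arbitrary Properties).** *Let $u\in\mathcal U$, and let $\hat u$ be a random element of $\mathcal U$. Suppose there are nondecreasing functions $w_j$ with*
$$\mathbb P\big(|\hat u_j-u_j|>w_j(t)\big)\le e^{-t}\qquad\text{for all } j\in\mathcal I,\ t\ge1 .$$
*Suppose also that, for every $K$, there is no $\varepsilon$-fan of size $K$ and width at most $w(23\ln(K/\delta))$. Then $d(f(\hat u),f(u))\le L\varepsilon$ with probability at least $1-\delta$.*

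A union bound would require $f$ to be stable under all changes of width $w(\ln(N/\delta))$. Theorem 2.1 replaces $N$ by $K$. Since it uses only the marginal tails of the errors, it applies to the usual empirical game, clipped to $\mathcal U$, with either Hoeffding's or Bennett's inequality.

To see the difficulty, note that $\hat u-u$ is small almost everywhere and larger on ever sparser sets. Each scale, taken alone, resembles a random member of a fan. But one scale may determine the others, so the scales cannot simply be removed one at a time.

Our proof first *adds* errors. Working from the sparsest scale to the densest, it adds decoys built from independent copies of the error, until the true error is indistinguishable from the copies. It then removes everything in the opposite order. Each step moves between the base of a family of disjoint perturbations and a random member of that family.

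## 3 Learning Framework

We now turn to learning from samples, and show that the absence of small fans is also necessary.

**Definition 3.1 (Simulation-Based Game).** A *simulation-based game* consists of a simulator $y\mapsto u(y)\in\mathbb R^{\mathcal I}$ and a distribution $\mathcal D$ over conditions $y$. Its *expected game* is $u=\mathbb E_{\mathcal D}[u(y)]$. A *query* reveals the utilities of one profile under one sampled condition.

**Assumption 1.** The expected game lies in $\mathcal U$, and $\operatorname{Var}_{\mathcal D}[u_j(y)]\le\sigma_j^2$ for known $\sigma_j>0$.

The *data complexity* $m_f(\varepsilon,\delta)$ is the least $m$ for which some learner, drawing at most $m$ conditions, estimates $f(u)$ within $\varepsilon$ with probability at least $1-\delta$ on every such game. The learner may make any number of queries.

**Tail Bounds.** We estimate each utility by combining medians of means across confidence levels, following Devroye et al. (2016).

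**Lemma 3.1.** *From $m\ge1$ conditions, one can compute for each $j$ an estimate $\hat u_j\in U_j$, depending only on the samples of utility $j$, such that for all $t\ge1$,*
$$\mathbb P\Big(|\hat u_j-u_j|>\sigma_j\sqrt{e^{1200t/m}-1}\Big)\le e^{-t}.$$

**Data Complexity.** The *amplitude* of a fan is $a=\max_{j,k}|u^k_j-u_j|/\sigma_j$.

**Definition 3.2 (Fan Complexity).** Let
$$\mathcal F_f(\varepsilon,\delta)=\sup\ \frac{\ln(K/\delta)}{\ln(1+a^2)},$$
where the supremum is over all $\varepsilon$-fans, with $K$ the size and $a$ the amplitude. It is $0$ if there is no such fan.

**Theorem 3.1 (Data Complexity of Every Property).** *For every property $f$, all variance bounds, and all $\varepsilon>0$,*
$$\tfrac14\,\mathcal F_f(2\varepsilon,\delta)\ \le\ m_f(\varepsilon,\delta)\ \le\ 1+27600\,\mathcal F_f(\varepsilon/L,\delta).$$
*The upper bound is attained by $f(\hat u)$. The lower bound holds even if the learner is told the simulator and the covariance matrix of the utilities, and every simulated utility $u_j(y)$ lies within $\sqrt2\,\sigma_j$ of $U_j$.*

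We have not optimized the constants. By the last sentence, the formula also holds in the bounded model of Cousins et al., provided the range leaves that much room for noise.

Suppose $f$ is $\lambda$-Lipschitz in the supremum norm, and let $K^*$ be the size of its largest $\varepsilon$-fan. Since $\ln(1+x)\ge x/(1+x)$,
$$\mathcal F_f(\varepsilon,\delta)\le\Big(1+\frac{\lambda^2\max_j\sigma_j^2}{\varepsilon^2}\Big)\ln\frac{K^*}{\delta}.$$
The familiar bound corresponds to the worst case, $K^*=2N$.

Next, we show that the factor $L$ has the right order.

**Proposition 3.1.** *For each integer $H\ge1$, there is a property $f$ with $\ln\ln N=\Theta(H)$ and $\mathcal F_f(1,1/8)\le16\cdot4^H$, such that $m_f(\varepsilon,1/8)>A\,4^H$ whenever $A\ge1$ and $\varepsilon<H/(4\sqrt A)$.*

## 4 Generic Progressive Sampling with Pruning

The estimator of Theorem 3.1 queries every profile under every condition. We now remove unneeded queries without drawing more data. The idea is to keep a smallest set of profiles that nearly determines the property, given the current confidence intervals.

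**Definition 4.1 (Sufficient Set).** A set $A\subseteq S$ is *$\varepsilon$-sufficient* on $C\subseteq\mathcal U$ if $d(f(z),f(z'))\le\varepsilon$ for all $z,z'\in C$ that agree at the profiles in $A$.

Let $C_i(u)=\{z\in\mathcal U:|z_j-u_j|\le\sigma_j/\sqrt i\text{ for all }j\}$. Let $n_i(u)$ be the least size of an $\varepsilon$-sufficient set on $C_i(u)$, and define
$$Q_f(u,\varepsilon)=|S|+\sum_{i\ge1}n_i(u).$$

This quantity bounds the cost of pruning from below. A *pruning rule* starts with all profiles active. In step $i$, it pays one query per active profile, receives estimates of the active utilities, and permanently prunes some profiles. When none remain, it outputs a value.

The rule is *sound* if it terminates with an output within $\varepsilon/2$ of $f(u)$ whenever all estimates in each step $i$ have errors at most $\sigma_j/\sqrt i$. A rule whose correctness follows from the coverage of intervals at least this wide is sound in this sense.

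**Observation 4.1.** *Given exact estimates of a game $u$, every sound rule makes at least $Q_f(u,\varepsilon)$ queries, even if it is tailored to $f$ and $u$.*

**Algorithm 1 (Generic Progressive Sampling with Pruning).** The inputs are $f,\sigma,\varepsilon,\delta$ with $\mathcal F_f(\varepsilon,\delta)<\infty$, an integer $\beta\ge2$, and tolerances $\varepsilon_1,\varepsilon_2,\dots$.

1. Set $m=\lfloor27600\,\mathcal F_f(\varepsilon,\delta)\rfloor+1$, $\ T=1+\lceil\log_\beta m\rceil$, and $\alpha=\lceil38400\ln(NT/\delta)\rceil$.
2. Set $A=S$, and $B_j=U_j$ for all $j$. Write $B=\prod_jB_j$.
3. For $t=1,\dots,T$:
   - (a) Query the profiles in $A$ under the first $m_t=\min(m,\alpha\beta^{t-1})$ conditions. Compute estimates $\hat u^t_j$ by Lemma 3.1.
   - (b) If $m_t=m$, set $B_j=\{\hat u^t_j\}$ for each active index, and return the unique game $\tilde u\in B$.
   - (c) For each active index, intersect $B_j$ with the interval of radius $\sigma_j/(2\sqrt{\beta^{t-1}})$ around $\hat u^t_j$. Abort if the result is empty.
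   - (d) Find a smallest $A'\subseteq A$ that is $\varepsilon_t$-sufficient on $B$.
   - (e) For each index of a profile in $A\setminus A'$, shrink $B_j$ to any one of its points. Set $A=A'$.

**Correctness and Efficiency.** The following two theorems hold on a common event of probability at least $1-2\delta$.

**Theorem 4.1 (Correctness).** *Algorithm 1 draws at most $m$ conditions, and $d(f(\tilde u),f(u))\le L\varepsilon+\sum_{t<T}\varepsilon_t$.*

**Theorem 4.2 (Efficiency).**

1. *If $\varepsilon_t=\varepsilon$ for all $t$, Algorithm 1 makes at most $2\alpha\beta\,Q_f(\tilde u,\varepsilon)$ queries.*
2. *If $\varepsilon_t=3^{t-1}\varepsilon$ for all $t$, it makes at most $2\alpha\beta\,Q_f(u,\varepsilon)$ queries.*

With $\beta=2$, the first part says that no sound rule beats the algorithm on the game it returns, up to logarithmic factors in queries and accuracy. In particular, no sound rule beats it in the worst case.

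The second part makes the comparison on the true game. Taking $\log\beta\approx\sqrt{\log m}$ makes both $\beta$ and $3^T$ of order $m^{o(1)}$.

The benchmark recovers known criteria. When $f$ is the game itself under the supremum norm,
$$Q_f\le|S|+\frac4{\varepsilon^2}\sum_{s}\max_p\sigma_{p,s}^2,$$
which is the variance term of Cousins et al. When $f$ is optimal utilitarian welfare and all $\sigma_j=\sigma$,
$$Q_f\le|S|+\sum_s\frac{4\sigma^2}{\max(\Delta_s,\varepsilon)^2},$$
where $\Delta_s$ is the welfare gap of profile $s$. This is the rate of successive elimination (Even-Dar et al., 2006).

## 5 Examples of Properties

Fan complexity can often be computed by counting. Consider $n\ge2$ players with $k\ge2$ strategies each, expected utilities in $[0,1]$, and $\sigma_j=1$. For Gini welfare, let $W_r$ be the sum of the $r$ largest weights. Power means have uniform weights.

**Proposition 5.1.** *For sufficiently small $\varepsilon$, the fan complexities have the following orders. The constants are absolute, except that they depend on $\rho$ in the fifth row and on $n$ in the sixth.*

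| Property | $\mathcal F_f(\varepsilon,\delta)$ |
|---|---|
| Optimal utilitarian welfare | $\varepsilon^{-2}\,(n\ln k+\ln\frac1\delta)$ |
| Distribution of regret over pure profiles, in Wasserstein distance | $\varepsilon^{-2}\ln\frac{nk}\delta$ |
| Gini welfare at a profile | $\varepsilon^{-2}\max_{r\le n}W_r^2\ln\frac n{r\delta}$ |
| Power mean at a profile, $\rho\ge1$ | $\varepsilon^{-2}\,(\min(\rho,\ln n)+\ln\frac1\delta)$ |
| Power mean at a profile, $0<\rho<1$ | $\varepsilon^{-2/\rho}\ln\frac1\delta$ |
| Nash welfare at a profile ($\rho=0$) | $\varepsilon^{-2n}\ln\frac1\delta$ |

The first two properties both depend on every utility, yet their dependence on $n$ differs exponentially. The third shows that fans of intermediate size can determine the complexity.

The last two rows quantify the slow convergence anticipated by Cousins et al. They allow the noise to persist when an expected utility is near zero, as additive noise does.

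## 6 Conclusion

We have expressed the data complexity of every property of a simulation-based game through its sensitivity to disjoint perturbations. The size of the game enters only through the sizes of fans and a doubly logarithmic factor in accuracy. One generic pruning algorithm attains this data complexity and is competitive with all sound pruning rules.

These results have limits. The optimal estimator uses known variance bounds, and we do not claim that fans or sufficient sets can be found efficiently. Our query benchmark excludes algorithms that subsample profiles at random or revive pruned ones, which can be much cheaper. Finally, our properties are single-valued. The formula does not cover tasks with many acceptable answers, such as finding any one equilibrium.

## Appendix A: Proof of the Approximation Theorem

We prove Theorem 2.1. Inequalities between vectors, and the maximum $\vee$, are coordinatewise.

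### A.1 Nonnegative Errors

Give each index $j$ two coordinates, $(j,+)$ and $(j,-)$. For $z\in\mathbb R_+^{2N}$, let $\Gamma(z)$ be the game whose $j$th utility is $u_j+z_{j,+}-z_{j,-}$, clipped to $U_j$. Put $g=f\circ\Gamma$, and let $X_{j,\pm}=\max(0,\pm(\hat u_j-u_j))$. Then $g(0)=f(u)$ and $g(X)=f(\hat u)$.

For $\ell\ge0$, let $t_\ell=(3/2)^\ell\ln(1/\delta)$. Let $a_\ell\in\mathbb R_+^{2N}$ have the entry $w_j(23t_\ell)$ at both $(j,+)$ and $(j,-)$.

**Lemma A.1.** *Suppose $0\le z\le z^k\le z+a_\ell$ for $k=1,\dots,K$, and the vectors $z^k-z$ have disjoint supports. Then fewer than $\delta e^{t_\ell}$ values of $k$ satisfy $d(g(z^k),g(z))>\varepsilon$.*

*Proof.* Clipping is monotone and 1-Lipschitz. Relative to $\Gamma(z)$, the game $\Gamma(z^k)$ therefore raises utility $j$ only if $z^k_{j,+}>z_{j,+}$, and lowers it only if $z^k_{j,-}>z_{j,-}$. The change is at most $w_j(23t_\ell)$.

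If $K'\ge\delta e^{t_\ell}$ values of $k$ satisfied the inequality, their games would form an $\varepsilon$-fan of size $K'$. Its width would be at most $w(23t_\ell)\le w(23\ln(K'/\delta))$, contrary to hypothesis. ∎

Let $Y=(X-a_0)\vee0$. Since $Y\le X\le Y+a_0$ and $\delta e^{t_0}=1$, Lemma A.1 gives
$$d(g(X),g(Y))\le\varepsilon.\tag{1}$$

### A.2 A Tree of Decoys

Take a tree of height $J$ in which each node at height $\ell+1$ has $K_\ell=\lceil e^{2t_\ell}\rceil$ children. We assign a vector $M_v\in\mathbb R_+^{2N}$ to each node $v$.

Each leaf is independently *occupied* with probability $1/2$. An occupied leaf receives an independent copy of $Y$, and any other leaf receives $0$.

For a node $v$ at height $\ell+1$, let $M^{(1)}$ and $M^{(2)}$ be the coordinatewise largest and second largest of its children's vectors, counting ties. Set
$$M_v=M^{(2)}\vee\big(M^{(1)}-a_\ell\big).\tag{2}$$
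Thus, in each coordinate, at most one child exceeds its parent, and it does so by at most $a_\ell$. Also, $M_v$ is at most the maximum of the leaves below $v$.

**Lemma A.2.** *If $v$ has height $\ell$, each coordinate of $M_v$ is positive with probability at most $e^{-10t_\ell}$. The root's vector is nonzero with probability at most $\delta/20$.*

*Proof.* At a leaf, the probability is at most $e^{-23t_0}$.

Since $t_\ell\ge\ln8$, we have $K_\ell\le2e^{2t_\ell}\le e^{7t_\ell/3}$. Since $\sum_{i\le\ell}t_i\le3t_\ell$, a node at height $\ell+1$ has at most $e^{7t_\ell}$ leaves below it.

A coordinate of such a node is positive only if it is positive at two children, or exceeds $a_\ell$ at some leaf below. By induction, this has probability at most
$$\tfrac12K_\ell^2e^{-20t_\ell}+e^{7t_\ell}e^{-23t_\ell}\le\tfrac12e^{-15t_\ell}+e^{-16t_\ell}\le e^{-15t_\ell}=e^{-10t_{\ell+1}}.$$

Finally, $t_J\ge(1+\ln N)\ln(1/\delta)$, so $2Ne^{-10t_J}\le2\delta^{10}\le\delta/20$. ∎

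Fix a path $v_0,\dots,v_J$ from a leaf to the root, and define
$$Z_\ell=M_{v_\ell}\vee M_{v_{\ell+1}}\vee\dots\vee M_{v_J}.$$

**Lemma A.3.** *For every fixed $y\in\mathbb R_+^{2N}$,*
$$\mathbb P\big(d(g(y\vee Z_0),g(y))>J\varepsilon\big)\le\delta/4 .$$

*Proof.* Fix $\ell<J$, and let $c_1,\dots,c_{K_\ell}$ be the children of $v_{\ell+1}$. Put $z=y\vee Z_{\ell+1}$ and $z^k=z\vee M_{c_k}$. Because $z\ge M_{v_{\ell+1}}$, equation (2) shows that these vectors satisfy the hypotheses of Lemma A.1. Hence fewer than $\delta e^{t_\ell}$ children are *bad*, meaning $d(g(z^k),g(z))>\varepsilon$.

Permuting the subtrees rooted at these children preserves the law of the tree and leaves $z$ unchanged. All children are therefore equally likely to be bad. For the child $v_\ell$, we have $z^k=y\vee Z_\ell$, so
$$\mathbb P\big(d(g(y\vee Z_\ell),g(y\vee Z_{\ell+1}))>\varepsilon\big)\le\frac{\delta e^{t_\ell}}{K_\ell}\le\delta e^{-t_\ell}.$$

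Since $t_\ell\ge(1+\ell/2)\ln8$, these probabilities sum to at most $\frac\delta8(1-8^{-1/2})^{-1}<\delta/5$. By Lemma A.2, $y\vee Z_J=y$ except with probability $\delta/20$. The triangle inequality finishes the proof. ∎

### A.3 Hiding the True Error

Let $Z$ be the value that $Z_0$ takes when the leaf $v_0$ is assigned $0$. It depends only on the other leaves.

**Lemma A.4.** *If $v_0$ is assigned $y\ge0$, then $Z_0=y\vee Z$.*

*Proof.* Rule (2) is monotone, and $Z_0\ge M_{v_0}=y$. Hence $Z_0\ge y\vee Z$.

Conversely, start with $v_0$ assigned $0$, and replace every leaf vector $x$ by $x\vee y$. Order statistics commute with this operation, and
$$(M^{(2)}\vee y)\vee\big((M^{(1)}\vee y)-a_\ell\big)=M^{(2)}\vee(M^{(1)}-a_\ell)\vee y .$$
By induction, every $M_v$ is replaced by $M_v\vee y$. This assignment dominates the one in which only $v_0$ is changed to $y$, so $Z_0\le y\vee Z$. ∎

*Proof of Theorem 2.1.* Take $Z$ independent of the true error $X$. We apply Lemma A.3 twice.

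First take $y=0$, and condition on $v_0$ being occupied, an event of probability $1/2$. By Lemma A.4, $Z_0$ then has the law of $Y\vee Z$. Hence
$$\mathbb P\big(d(g(Y\vee Z),g(0))>J\varepsilon\big)\le\delta/2 .$$

Next condition on $v_0$ being unoccupied, so that $Z_0=Z$, and average over $y$ distributed as $Y$. This gives
$$\mathbb P\big(d(g(Y\vee Z),g(Y))>J\varepsilon\big)\le\delta/2 .$$

Together with (1), these bounds give $d(g(X),g(0))\le(2J+1)\varepsilon$ with probability at least $1-\delta$. ∎

## Appendix B: Proofs of Finite-Sample Bounds

*Proof of Lemma 3.1.* Fix an index, with mean $\mu$ and variance at most $\sigma^2$. For each integer $i\ge1$, define $s_i>0$ by $m\ln(1+s_i^2)=100i$. Form $h=\lfloor m/b\rfloor$ disjoint blocks of $b=\lceil16/s_i^2\rceil$ samples, and let $\mu_i$ be the lower median of the block means.

By Chebyshev's inequality, a block mean errs by more than $s_i\sigma$ with probability at most $1/(bs_i^2)$. The median does so only if at least half the blocks do. Hence
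$$\mathbb P(|\mu_i-\mu|>s_i\sigma)\le\big(2/(s_i\sqrt b)\big)^h .$$
This is at most $e^{-i}$ in each of two cases:

- If $s_i\le4$, then $ms_i^2\ge100i$ gives $b\le32/s_i^2\le m$ and $h\ge m/(2b)\ge100i/64$. The bound is at most $2^{-h}\le e^{-i}$.
- If $s_i>4$, then $b=1$, and the bound is $(2/s_i)^m\le(1+s_i^2)^{-m/5}\le e^{-i}$.

Let $I_i=[\mu_i-s_i\sigma,\mu_i+s_i\sigma]$. Take the least $i^*$ for which $\bigcap_{i\ge i^*}I_i$ is nonempty. It exists because $\mu_i$ is eventually constant. Output the midpoint of this intersection, clipped to $U_j$.

Given $t\ge1$, let $i=\lceil t\rceil+1\le3t$. Except with probability $\sum_{i'\ge i}e^{-i'}\le e^{-t}$, every $I_{i'}$ with $i'\ge i$ contains $\mu$. Then $i^*\le i$, so the error is at most $2s_i\sigma$. Finally,
$$4s_i^2=4(e^{100i/m}-1)\le e^{400i/m}-1\le e^{1200t/m}-1 .\qquad∎$$

*Proof of Theorem 3.1.* **Upper bound.** Let $m>27600\,\mathcal F_f(\varepsilon/L,\delta)$, and take $w_j(t)=\sigma_j\sqrt{e^{1200t/m}-1}$. An $(\varepsilon/L)$-fan of size $K$ and width at most $w(23\ln(K/\delta))$ would satisfy
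$$\ln(1+a^2)\le27600\ln(K/\delta)/m,$$
contradicting the choice of $m$. So Lemma 3.1 and Theorem 2.1 apply.

**Lower bound.** We use the standard second-moment method (Ingster and Suslina, 2003). Fix a $2\varepsilon$-fan with base $u$, size $K$, and amplitude $a$. Put $\theta=a/\sqrt{2+a^2}$. Conditions are vectors $y\in\{-1,1\}^K$, and the simulator is
$$u(y)=u+\sum_{k=1}^K\frac{y_k+\theta}{2\theta}\,(u^k-u).$$
Under $\mathcal D_0$, the signs are independent with mean $-\theta$. The distribution $\mathcal D_k$ differs only in that $y_k$ has mean $+\theta$. The expected games are $u$ and $u^k$, respectively.

Under each distribution, the coefficients in the sum are independent with variance $(1-\theta^2)/(4\theta^2)=1/(2a^2)$. The covariance matrix is therefore the same in all cases. At most two terms affect utility $j$, each through a factor of magnitude at most $a\sigma_j$, so its variance is at most $\sigma_j^2$.

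Each coefficient equals $-\eta$ or $1+\eta$, where $\eta=(1-\theta)/(2\theta)\le1/(\sqrt2a)$. At most one member raises utility $j$ and at most one lowers it. So $u_j(y)$ lies within $2\eta a\sigma_j\le\sqrt2\,\sigma_j$ of $U_j$.

Now reveal all $m$ conditions to the learner. Let $R_k$ be the likelihood ratio of $\mathcal D_k^m$ to $\mathcal D_0^m$. Under $\mathcal D_0^m$, the $R_k$ are independent with mean $1$, and
$$\mathbb E_0R_k^2=\Big(\frac{1+3\theta^2}{1-\theta^2}\Big)^m=(1+2a^2)^m .$$
Their average $\bar R$ thus has variance at most $(1+a^2)^{2m}/K$.

Let $E$ be the event that the output is farther than $\varepsilon$ from $f(u)$. A successful learner has $\mathbb P_0(E)\le\delta$, and $\mathbb P_k(E)\ge1-\delta$ for every $k\ge1$. By Cauchy–Schwarz,
$$(1-2\delta)^2\le\big(\mathbb E_0[(\bar R-1)\mathbf 1_E]\big)^2\le\delta\,(1+a^2)^{2m}/K .$$
As $\delta\le1/8$, it follows that
$$2m\ln(1+a^2)\ge\ln(K/\delta)-\ln\tfrac{16}9\ge\tfrac12\ln(K/\delta).$$
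Taking the supremum over fans proves the claim. ∎

*Proof of Proposition 3.1.* Let $\mathcal U=[-1,1]^N$ and $\sigma_j=1$. Partition the indices into groups $G_1,\dots,G_H$ with $|G_\ell|=\lceil e^{4^\ell}\rceil$, and set
$$f(u)=\sum_{\ell=1}^H2^{H-\ell}\max_{j\in G_\ell}|u_j| .$$

Consider a $1$-fan of size $K\le2N$. Take the least $\ell$ with $K\le2\sum_{i\le\ell}|G_i|$. Then $K\le4e^{4^\ell}$, so $\ln(8K)\le2\cdot4^\ell$.

By the minimality of $\ell$, some member leaves $G_1,\dots,G_{\ell-1}$ unchanged. It moves $f$ by less than $2^{H-\ell+1}a$, so $a>2^{\ell-H-1}$ and $\ln(1+a^2)\ge4^{\ell-H}/8$. Hence $\mathcal F_f(1,1/8)\le16\cdot4^H$.

Now let $m\le A4^H$, and let the simulated utilities be independent signs. Under the null, all have mean $0$. Under the alternative, one index in each $G_\ell$, chosen uniformly and independently, has mean $\theta_\ell=2^{\ell-H}/(2\sqrt A)$. The two values of $f$ are $0$ and $H/(2\sqrt A)$.

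Since $m\theta_\ell^2\le4^{\ell-1}$, the likelihood ratio has second moment
$$\prod_\ell\Big(1+\frac{(1+\theta_\ell^2)^m-1}{|G_\ell|}\Big)\le\exp\Big(\sum_{\ell\ge1}e^{-3\cdot4^{\ell-1}}\Big)<1.06 .$$
The probabilities of any event under the two hypotheses therefore differ by less than $1/4$. A learner with accuracy below $H/(4\sqrt A)$ and failure probability $1/8$ would produce a difference of at least $3/4$. ∎

## Appendix C: Proofs of Correctness and Efficiency

*Proof of Observation 4.1.* Let $A$ be the active set after step $i$, and let $z,z'\in C_i(u)$ agree on $A$. The estimates received so far are admissible for both games. Continue the run with the exact values of $z$ on $A$, which are also those of $z'$.

The output is within $\varepsilon/2$ of both $f(z)$ and $f(z')$. So $A$ is $\varepsilon$-sufficient on $C_i(u)$, and step $i+1$ costs at least $n_i(u)$. Step 1 costs $|S|$. ∎

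**The good event.** For the analysis, define each $\hat u^t$ at all indices, whether queried or not. Let $\hat u$ be the estimate from all $m$ conditions. By the proof of Theorem 3.1, $d(f(\hat u),f(u))\le L\varepsilon$ except with probability $\delta$.

Except with a further probability $\delta$, the bound of Lemma 3.1 at level $\ln(NT/\delta)$ holds for all indices and all rounds. We assume both events from now on.

Consider a round with $m_t<m$. By the choice of $\alpha$, and since $e^x-1\le2x$ on $[0,1]$, both $\hat u^t_j$ and $\hat u_j$ are within $\sigma_j/(4\sqrt{\beta^{t-1}})$ of $u_j$. So $B_j$ contains both $u_j$ and $\hat u_j$ for as long as $j$ is active, and the algorithm does not abort.

Let $B^t$ be the box used in step (d) of round $t$. Let $A_t$ be the set chosen there, with $A_0=S$. The boxes are nested and contain $\tilde u$. The $j$th side of $B^t$ has length at most $\sigma_j/\sqrt{\beta^{t-1}}$, and all games in $B^t$ agree outside $A_{t-1}$.

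*Proof of Theorem 4.1.* The bound on conditions is immediate. Let $h^t$ equal $\hat u$ on $A_t$ and $\tilde u$ elsewhere. Then $h^0=\hat u$, and the last of these games is $\tilde u$. Both $h^{t-1}$ and $h^t$ lie in $B^t$, and they agree on $A_t$. So $d(f(h^{t-1}),f(h^t))\le\varepsilon_t$. Summing over $t$ proves the claim. ∎

*Proof of Theorem 4.2.* Fix a round with $m_t<m$, and let $i=\beta^{t-1}$.

For part 1, note that $B^t\subseteq C_i(\tilde u)$. If $A^*$ is $\varepsilon$-sufficient on $C_i(\tilde u)$, then $A^*\cap A_{t-1}$ is $\varepsilon$-sufficient on $B^t$. Hence $|A_t|\le n_i(\tilde u)$.

For part 2, given $z\in B^t$, let $\bar z$ equal $z$ on $A_{t-1}$ and $u$ elsewhere. Then $\bar z\in C_i(u)$. Move from $\bar z$ to $z$ by changing the pruned profiles in the order in which they were pruned. The change for round $s<t$ is between two games in $B^s$ that agree on $A_s$. Therefore
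$$d(f(z),f(\bar z))\le\sum_{s<t}\varepsilon_s=\tfrac12(3^{t-1}-1)\varepsilon .$$

Let $A^*$ be $\varepsilon$-sufficient on $C_i(u)$. If $z,z'\in B^t$ agree on $A^*\cap A_{t-1}$, then $\bar z$ and $\bar z'$ agree on $A^*$. So
$$d(f(z),f(z'))\le\varepsilon+(3^{t-1}-1)\varepsilon=\varepsilon_t .$$
Hence $|A_t|\le n_i(u)$.

In either part, round 1 costs at most $\alpha|S|$, and round $t+1$ costs at most $\alpha\beta^tn_{\beta^{t-1}}$. Since $n_i$ is nonincreasing in $i$ and $\beta\ge2$, we have $\sum_t\beta^{t-1}n_{\beta^{t-1}}\le2\sum_in_i$. The total is at most $2\alpha\beta\,Q_f$. ∎

## Appendix D: Fan Complexities of the Examples

*Proof of Proposition 5.1.* Here $a\le1$, so $a^2/2\le\ln(1+a^2)\le a^2$.

*Optimal welfare.* Every fan has $a>\varepsilon$ and $K\le2nk^n$. Conversely, start from $u=0$, and let each member raise all utilities at one profile by $2\varepsilon$. This gives $K=k^n$.

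*Distribution of regret.* The regret of a profile depends on $nk$ utilities, so at most $2nk$ members change it. Some member therefore changes the regret of at most a fraction $2nk/K$ of the profiles, each by at most $2a$. Thus $a>\frac\varepsilon2\max(1,K/(2nk))$, which gives the upper bound.

Conversely, start from $u=0$. For each player and each of that player's strategies, let one member raise the player's utility by $3\varepsilon$ wherever that strategy is played. Each of these $nk$ members creates regret $3\varepsilon$ on at least half the profiles.

The remaining properties depend on $n$ utilities. Given a fan, let $r\ge1$ be the least number of these that any member changes. Then $K\le2n/r$.

*Gini welfare.* This property is the minimum of the linear forms obtained by permuting the weights. Changing $r$ utilities by at most $a$ moves it by at most $aW_r$. Equality holds when we lower $r$ utilities from a constant game, and there are $\lfloor n/r\rfloor$ disjoint ways to do so.

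*Power mean, $\rho\ge1$.* By Minkowski's inequality, the change is at most $a(r/n)^{1/\rho}$, with equality when we raise $r$ utilities from $0$. The complexity thus has order
$$\varepsilon^{-2}\max_{r\le n}\,(r/n)^{2/\rho}\ln\frac n{r\delta}.$$
For $0\le x\le\ln n$, we have $xe^{-2x/\rho}\le\min(\rho,\ln n)$, which gives the upper bound. The choices $r=n$ and $r=\lceil ne^{-\rho}\rceil$ give the lower bound.

*Power mean, $0<\rho<1$.* The mean of the $\rho$th powers changes by at most $(r/n)a^\rho$, and $x\mapsto x^{1/\rho}$ is $(1/\rho)$-Lipschitz on $[0,1]$. Hence $a^\rho>\rho\varepsilon K/2$, which gives the upper bound.

Conversely, set $\lceil n/2\rceil$ utilities to $1$ and the rest to $0$. Raising the zeros by $a$ moves the power mean by at least $c_\rho a^\rho$, for some $c_\rho>0$.

*Nash welfare.* The product of the utilities changes by at most $na$, so its $n$th root changes by at most $(na)^{1/n}$. Hence $a>\varepsilon^n/n$, and $K\le2n$. Conversely, raising the first entry of $(0,1,\dots,1)$ by $2\varepsilon^n$ gives a fan of size one. ∎
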